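# Implicit Bias of Discrepant Learning Rates without Commuting Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

You, Zhu, Qu and Ma proposed gradient descent on a doubly over-parameterized model as a penalty-free way to separate a low-rank matrix from sparse corruption. They proved that the gradient flow minimizes the nuclear norm plus a weighted $\ell_1$ norm, provided the measurement matrices commute and the relevant limits exist and fit the data. We remove these assumptions by giving one component of the residual a smaller learning rate. With this change, gradient descent with a fixed step size solves the same convex program for every measurement operator as the initialization vanishes. The rate is polynomial for almost every observation. For commuting measurements the change does not move the limit of the flow, so the earlier theorem is a special case. Some change is necessary: the original flow can fail for robust PCA even when the convex program recovers the ground truth.

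## 1 Introduction

An over-parameterized model fits its data in many ways, and the training algorithm decides which fit is returned. We study this choice for the recovery of a low-rank matrix $X_\star\succeq0$ from grossly corrupted measurements
$$y=\mathcal A(X_\star)+s_\star\in\mathbb R^m,\qquad \mathcal A(X)_i=\langle A_i,X\rangle,$$
where the $A_i\in\mathbb R^{n\times n}$ are symmetric and $s_\star$ is sparse. The standard convex estimator is
$$\min_{X\succeq0,\ s}\ \|X\|_*+\lambda\|s\|_1\quad\text{s.t.}\quad\mathcal A(X)+s=y.\tag{1}$$

**Commuting measurements.** Building on [3], You et al. [1] write $X=UU^\top$ and $s=g\circ g-h\circ h$. They minimize the squared residual with learning rates $\tau$ for $U$ and $\alpha\tau$ for $(g,h)$. Their Theorem 1 identifies the small-initialization limit of the flow as a solution of (1) with $\lambda=1/\alpha$. It assumes that the $A_i$ commute and that the limit exists and is feasible. Commuting parameterizations are now understood as mirror descent [4]. However, neither robust PCA nor Gaussian sensing has commuting measurements.

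**Non-commuting measurements.** Without the sparse term, gradient flow need not minimize the nuclear norm [5]. Positive results for factored models usually prove recovery under restricted isometry conditions [6, 7], or under Gaussian measurements with label noise [10]. Mirror descent handles general operators, but evaluates a matrix function at each step [8]. Weight normalization strengthens the bias of diagonal models by treating their scale separately [9]. We know of no earlier theorem in which unpenalized gradient descent on the factors solves (1) for an arbitrary operator.

**Overview of the method and contributions.** We keep the model and the ratio $\alpha$ of [1], and down-weight the component of the residual along $y$. This costs $O(m)$ operations per step and leaves the global minimizers unchanged.

- *Arbitrary operators.* The method solves (1) without commutativity, restricted isometry or incoherence. It therefore inherits every exact recovery guarantee of (1).
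- *Finite steps and a rate.* The step size need not vanish, and convergence is proved. For almost every $y$, the error is polynomially small in the initialization scale $\gamma$.
- *A counterexample.* Without the weight, the conclusion is false for robust PCA at the recommended ratio $\alpha=\sqrt n$.

| | Theorem 1 of [1] | This paper |
|---|---|---|
| Measurements | commuting | arbitrary |
| Loss | least squares | least squares with a rank-one reweighting |
| Step size | infinitesimal | fixed or infinitesimal |
| Initial factor | $\gamma I$ | $\gamma$ times any matrix of full row rank |
| Convergence | assumed | proved |
| Error bound | none | $O(\gamma^\kappa)$ for almost every $y$ |

## 2 Main Results and Algorithms

### 2.1 A Reweighted Double Over-Parameterization

Let $y\ne0$, $U\in\mathbb R^{n\times r'}$ with $r'\ge n$, and $r=\mathcal A(UU^\top)+g\circ g-h\circ h-y$. For $\epsilon\in(0,1]$ define
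$$f_\epsilon(U,g,h)=\tfrac14\langle r,Wr\rangle,\qquad W=I-(1-\epsilon)\frac{yy^\top}{\|y\|^2}.\tag{2}$$
The objective of [1] is $f_1$. Every $f_\epsilon$ vanishes exactly when $r=0$.

### 2.2 Algorithmic Regularization via Gradient Descent

With learning rates $(\tau,\alpha\tau)$, gradient descent on (2) reads
$$U_{k+1}=U_k-\tau\mathcal A^*(Wr_k)U_k,\qquad g_{k+1}=g_k-\alpha\tau(Wr_k)\circ g_k,\qquad h_{k+1}=h_k+\alpha\tau(Wr_k)\circ h_k.\tag{3}$$
We start at $\gamma(\bar U,\bar g,\bar h)$, where $\bar U$ has rank $n$ and $\bar g,\bar h$ have no zero entry. This covers the initialization of [1] and, almost surely, Gaussian initialization. We take $\epsilon=\gamma^2$.

### 2.3 Implicit Bias with a Third Learning Rate

The weight $\epsilon$ acts as a learning rate for the overall scale of the prediction.

**Intuitions.** Errors orthogonal to $y$ are corrected quickly, so the prediction grows along the ray through $y$. It doubles about $\log(1/\gamma)$ times on the way. Since the model is homogeneous, each doubling poses the same problem and favors the components that produce $y$ at the least cost. The plain loss instead fits different parts of $y$ at different times. When the measurements do not commute, this order affects the result.

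**Implications.** The correspondence $\lambda=1/\alpha$ holds for every operator. Whenever $(X_\star,s_\star)$ is the unique solution of (1), iteration (3) recovers it as $\gamma\to0$, with no early stopping.

### 2.4 Extension to Rectangular Matrices

For measurements $\langle A_i,M\rangle$ of a general matrix $M$, use the symmetric matrices $\begin{pmatrix}0&A_i\\A_i^\top&0\end{pmatrix}$ and output $M=2X_{12}$. Since $\|M\|_*=\min\{\operatorname{tr}X:X\succeq0,\ 2X_{12}=M\}$, program (1) then minimizes $\|M\|_*+\lambda\|s\|_1$.

With $\alpha=\sqrt n$, the robust PCA guarantee of [2, Theorem 1.1] thus transfers to (3). It covers $\mu$-incoherent matrices of rank up to a constant times $n/(\mu\log^2n)$, with a constant fraction of randomly placed outliers of arbitrary size.

## 3 Convergence Analysis of the Gradient Dynamics

Let $\lambda=1/\alpha$. Let $V>0$ and $\mathcal S$ be the optimal value and the solution set of (1). Put
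$$\beta=\max\Big\{\alpha,\ \max_{\|v\|=1}\|\mathcal A^*(v)\|\Big\},\qquad\tau_0=\frac1{6\beta^2V}.$$
Since $V\le\lambda\|y\|_1$, a step size below $\tau_0$ can be computed from the data. By *the flow* we mean the continuous-time version of (3).

**Proposition 1.** *For every $\mathcal A$, $\gamma>0$ and $\epsilon\in(0,1]$, the flow converges to a point with $r=0$. If the $A_i$ commute, this point does not depend on $\epsilon$.*

**Theorem 1.** *Let $\mathcal A$, $y\ne0$ and $\alpha>0$ be arbitrary. Run (3) with $\epsilon=\gamma^2$ and $0<\tau\le\tau_0$, and set $X_k=U_kU_k^\top$, $s_k=g_k\circ g_k-h_k\circ h_k$.*

*(i) For all small $\gamma$, the iterates converge, $(X_\infty,s_\infty)$ is feasible for (1), and*
$$\lim_{\gamma\to0}\operatorname{dist}\big((X_\infty,s_\infty),\mathcal S\big)=0.$$

*(ii) For almost every $y$, there are $C,\kappa>0$, independent of $\gamma$ and $\tau$, such that for all small $\gamma$,*
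$$\operatorname{dist}\big((X_k,s_k),\mathcal S\big)\le C\gamma^\kappa\qquad\text{whenever}\quad k\ge\frac{C\log(1/\gamma)}{\tau\gamma^2}.$$

*Both distance bounds also hold for the limit of the flow.*

The proofs are in Appendix A. We comment on the scope of the theorem.

- With Proposition 1, it implies Theorem 1 of [1] for the original loss $f_1$, and adds a rate for almost every $y$.
- Part (ii), and part (i) for almost every $y$ or for commuting $A_i$, use only published results. For the remaining $y$, which typically include noiseless recovery instances, part (i) uses the non-oscillation theorem of the recent preprint [14].
- The constants depend on the instance and on $(\bar U,\bar g,\bar h)$. We claim no running time that is polynomial in the dimension.

## 4 A Counterexample for Robust PCA

The Observation in [1, Section 2.3] asserts that the unweighted method solves (1) for general operators. This fails for the operator and the ratio used in the experiments there.

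**Theorem 2.** *Let $\mathcal A(X)=X$ and $\alpha=\sqrt n$. Run the flow of $f_1$ from $(\gamma I,\gamma\mathbf 1,\gamma\mathbf 1)$.*

*(a) For $n=2$, there is a nonempty open set of observations for which $(X_\infty,s_\infty)$ tends, as $\gamma\to0$, to a point outside $\mathcal S$.*

*(b) For every perfect square $n\ge9$, there are $\eta>0$, a unit vector $x$ with $\|x\|_\infty^2\le2/n$, and a symmetric $S_\star$ with at most $\sqrt n+1$ nonzero entries per row, with the following property. For every positive multiple $X_\star$ of $xx^\top$, the pair $(X_\star,S_\star)$ is the unique solution of (1) for $Y=X_\star+S_\star$, yet $\liminf_{\gamma\to0}\|X_\infty-X_\star\|\ge\eta$.*

In these examples the large outliers enlarge $U$ before the sparse variables absorb them. This head start lets $U$ capture a smaller outlier. The proof is in Appendix B.

## 5 Conclusion

Two discrepant learning rates do not reproduce the convex program in general. A third one, attached to the scale of the prediction, does so for every measurement operator. It remains open to bound $C$ and $\kappa$ explicitly for random measurements.

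## Appendix A. Proofs of Proposition 1 and Theorem 1

Comparing norm growth with loss decay through the Cauchy–Schwarz inequality is an idea from the margin analysis of [11]. Deducing global optimality from convergent dual variables and a nondegenerate initialization appears in [12] and [10]. The second part of Proposition 1 is the mirror descent argument of [4]. We use four known results.

**(F1)** A polynomial $F\ge0$ satisfies the Łojasiewicz inequality $F^{1-\sigma}\le C\|\nabla F\|$ near each compact set of zeros, for some $\sigma\in(0,\frac12]$. A bounded gradient descent sequence for $F$ with $F_k-F_{k+1}\ge\frac\tau2\|\nabla F_k\|^2$ converges [16].

**(F2)** If a gradient trajectory $\phi(t)$ of a $C^2$ semialgebraic function on $\mathbb R^d$ tends to infinity, then $\phi/\|\phi\|$ converges [13].

**(F3)** A convergent gradient trajectory of a $C^2$ semialgebraic function on $\mathbb R^d$ eventually stays inside or outside any given semialgebraic set [14].

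**(F4)** Let $\mathcal M$ be closed and semialgebraic, and let $z$ be a polynomial map into $\mathbb R^m$. For almost every $y$, each point of $\mathcal M_y=\mathcal M\cap z^{-1}(y)$ has a neighborhood in $\mathcal M$ on which $\operatorname{dist}(\theta,\mathcal M_y)\le C\|z(\theta)-y\|$ [15, Theorem 1].

**Notation.** Put
$$\theta=(U,\sqrt\lambda\,g,\sqrt\lambda\,h),\qquad N=\|\theta\|^2,\qquad z=\mathcal A(UU^\top)+g\circ g-h\circ h,$$
and write $\theta_0=\gamma\bar\theta$. Let $B(v)$ be the symmetric operator that multiplies the first block on the left by $\mathcal A^*(v)$ and the other two entrywise by $\alpha v$ and $-\alpha v$. Then $\langle\theta,B(v)\theta\rangle=\langle v,z\rangle$ and $\|B(v)\|\le\beta\|v\|$.

We have $\|X\|_*+\lambda\|s\|_1\le N$, with equality if $g\circ h=0$. Hence $V=\min\{N:z=y\}$. Testing $B(v)$ on a minimizer, and on the last two blocks, gives
$$\lambda_{\max}(B(v))\ge\langle v,y\rangle/V,\qquad\lambda_{\max}(B(v))>0\quad(v\ne0).\tag{4}$$

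Dividing $B,z,y,\beta$ by $\|y\|$ and multiplying $\tau$ by $\|y\|^2$ changes neither the iterates nor $V$ nor $\tau\beta^2$. So assume $\|y\|=1$. Write $z=cy+p$ with $p\perp y$, and $f=f_\epsilon$. Then
$$4f=\epsilon(1-c)^2+\|p\|^2,\qquad v:=-Wr=\epsilon(1-c)y-p,\qquad d:=\nabla f=-B(v)\theta.$$
Iteration (3) is $\theta_{k+1}=\theta_k-\tau d_k$, and $4\epsilon f\le\|v\|^2\le4f$.

**Proof of Proposition 1.** Along the flow $\dot\theta=B(v)\theta$, the loss decreases. Thus $v$ is bounded and the flow exists for all time. Each product $g_ih_i\ne0$ is conserved, so $g_i^2+h_i^2$ is bounded below. Hence $-\dot f=\|B(v)\theta\|^2$ is at least a positive multiple of $\|v\|^2\ge4\epsilon f$. So $v$ decays exponentially, and $\theta$ converges to a point with $r=0$.

If the $A_i$ commute, then $\theta_\infty=e^{B(\xi)}\theta_0$ with $\xi=\int_0^\infty v$. The map $\xi\mapsto z(e^{B(\xi)}\theta_0)$ is the gradient of the strictly convex function $\frac12\|e^{B(\xi)}\theta_0\|^2$. So the equation $z=y$ determines $\xi$, whatever $\epsilon$ is. ∎

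**Proof of Theorem 1.** Constants $C$ do not depend on $\gamma,\tau,k$. We measure progress by
$$u=\sqrt{4f/\epsilon},\qquad\rho=1-u.$$
When $\rho\ge0$, the identity $u^2=(1-c)^2+\|p\|^2/\epsilon$ gives
$$\rho\le c\le\beta N,\qquad\|p\|^2\le2\epsilon c,\qquad\|z-y\|\le u,\qquad\epsilon u\le\|v\|\le\gamma.\tag{5}$$
Let $\vartheta_k$ be the angle between $\theta_k$ and $-d_k$, with $\cos\vartheta_k=0$ if $d_k=0$. With $\sigma$ from Lemma 2 below, define
$$q_k=\log\frac{N_{k+1}}{V\rho_k},\qquad\ell_k=\log\frac{\rho_k}{\rho_{k-1}},\qquad\chi_k=\max\Big\{\frac12,\frac{\rho_k}{c_k}\cos\vartheta_k\Big\}\le1,$$
$$e_k=\epsilon^\sigma\int_{\rho_{k-1}}^{\rho_k}x^{-1-\sigma}(1-x)^{\sigma-1}\,dx.$$

*Step 1: the initial phase.* Fix $\eta\in(0,\frac15)$ and a large $M$. The points $\phi_k=\theta_k/\gamma$ satisfy
$$\phi_{k+1}=\phi_k+\tau\epsilon\,B\big((1-\epsilon c(\phi_k))y-p(\phi_k)\big)\phi_k.$$
This is an Euler scheme, with the vector field perturbed by $O(\epsilon)$, for
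$$\dot\phi=B(w)\phi=\tfrac12\nabla E(\phi),\qquad w=y-p(\phi),\quad E=c-\tfrac12\|p\|^2,\quad\phi(0)=\bar\theta.\tag{6}$$
By Lemma 1, there is a time $T$ at which $E>M$ and $N<e^\eta VE$. Put $k_0=\lfloor T/(\tau\epsilon)\rfloor$. As $\gamma\to0$, the scheme converges to (6) on bounded time intervals, uniformly in $\tau$. Also $\rho(\gamma\phi)=\epsilon E(\phi)+O(\epsilon^2)$ for bounded $\phi$. So for small $\gamma$,
$$M\epsilon\le\rho_{k_0}=O(\epsilon),\qquad N_{k_0}=O(\epsilon),\qquad q_{k_0}\le\eta.$$

*Step 2: all later iterations.* Lemma 2 shows that $\rho_k$ is nondecreasing and $q_k\le q_{k-1}+Ce_k$, as long as the previous values of $q$ are at most $2\eta<\log\frac32$. This $C$ does not depend on $M$ or $\eta$. Moreover $\sum_ke_k\le M^{-\sigma}/\sigma$. For $M$ large, induction gives $q_k\le2\eta$ for all $k\ge k_0$. In particular $N_k\le e^{2\eta}V$.

By Lemma 2 and (F1), the iterates converge. Since $\|v_k\|=O(\gamma)$ for all $k\ge0$, no entry of $g_k$ or $h_k$ ever vanishes. If $v_\infty$ had a nonzero entry, the corresponding entry of $g_k$ or $h_k$ would grow geometrically. Hence $v_\infty=0$, and the limit is feasible with objective at most $e^{2\eta}V$. Since $\eta$ is arbitrary and (1) has compact sublevel sets, (i) follows.

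*Step 3: the rate.* Let $y$ and $\mathcal M_y$ be as in Lemma 3, and put $\omega=\theta_k/\sqrt{c_k}$ for $k>k_0$. By (5),
$$N(\omega)\le e^{2\eta}V,\qquad\|z(\omega)-y\|\le\sqrt{2\epsilon/\rho_k}.$$
Fix $\eta$ small and $M$ large. By compactness, $\omega$ then lies in the neighborhood given by Lemma 3. Apply (9) with the best multiple of $v_k$ as $\nu'$. This gives
$$\log\frac{N_k}{Vc_k}\le C\sin^2\vartheta_k+C(\epsilon/\rho_k)^\sigma.$$
If $\chi_k>\frac12$, both $\sin^2\vartheta_k$ and $\log(c_k/\rho_k)$ are at most $2(1-\chi_k)$. Also $N_{k+1}\le(1+C\gamma)N_k$, and $\gamma\le\epsilon^\sigma$. Therefore
$$q_k\le C(1-\chi_k)+C(\epsilon/\rho_k)^\sigma.$$
This holds for $\chi_k=\frac12$ too, since $q_k\le2\eta$.

Insert this bound in (7), using $(\epsilon/\rho_k)^\sigma\ell_k\le e_k$. We obtain $(1+\ell_k/C)q_k\le q_{k-1}+Ce_k$. The $\ell_k$ are bounded, because $\rho_k\le\beta N_k\le C\rho_{k-1}$. So $1+\ell_k/C\ge e^{\kappa\ell_k}$ for some $\kappa\in(0,\sigma)$. Summing gives
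$$\rho_k^\kappa\max(q_k,0)\le\rho_{k_0}^\kappa+C\sum_{j>k_0}\rho_{j-1}^\kappa e_j\le C\epsilon^\kappa.$$

Finally, Lemma 3 and (5) give $\|d_k\|^2\ge\rho_k\epsilon^2u_k^2/C$. The descent inequality of Lemma 2 then yields $\rho_{k+1}-\rho_k\ge\tau\epsilon\rho_ku_k/C$. Thus $u_k\le\gamma$ once $k\ge C\log(1/\gamma)/(\tau\epsilon)$. From the next step on, $N_k\le V+C\gamma^{2\kappa}$ and $\|z_k-y\|\le\gamma$. Now (10) proves (ii).

All bounds are uniform in $\tau$. Letting $\tau\to0$ at a fixed time transfers the bounds on $\log(N/(V\rho))$ to the flow. By Proposition 1, we may then let the time tend to infinity. ∎

**Lemma 1.** *The solution of (6) exists for all $t\ge0$, with $E\to\infty$ and $\limsup E/N\ge1/V$.*

*Proof.* We have $\dot N=2(c-\|p\|^2)\le2E\le2\beta N$, so the solution is global. The vector $\xi=\int_0^tw$ satisfies $\langle\xi,y\rangle=t$. The $i$th entries of the last two blocks are nonzero multiples of $e^{\pm\alpha'\xi_i}$, for a fixed $\alpha'>0$. So $N$ grows at least exponentially. Since $E$ is nondecreasing, $N\le N(0)+2tE$. Hence $E\ge\sqrt N$ for large $t$.

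Because $\frac d{dt}\log\|\phi\|\le E/N$, it suffices to prove
$$\liminf_{t\to\infty}t^{-1}\log\|\phi(t)\|\ge1/V.\tag{$*$}$$
Write $\phi=\Phi\bar\theta$, where $\dot\Phi=B(w)\Phi$ and $\Phi(0)=I$. The operator $\Phi$ acts by left multiplication on the first block and diagonally on the others. The assumptions on $(\bar U,\bar g,\bar h)$ therefore give $\|\phi\|\ge\|\Phi\|/C$. If the $A_i$ commute, then $\Phi=e^{B(\xi)}$, and $(*)$ follows from (4).

*Convergence of $w/\|w\|$ implies $(*)$.* Let $\hat w$ be the limit. Let $\mu>0$ be the top eigenvalue of $B(\hat w)$, with eigenprojection $P$ and spectral gap $\Gamma$. Use the time $\Lambda(t)=\int_0^t\|w\|\ge t$. Given $\delta<\Gamma/4$, the generator is eventually within $\delta$ of $B(\hat w)$.

Start a solution $x$ of this linear equation in the range of $P$ at such a late time. In the cone $\|(I-P)x\|\le\|Px\|$, the logarithmic growth rate of $\|Px\|$ is at least $\mu-2\delta$. On its boundary, that of $\|(I-P)x\|$ is at most $\mu-\Gamma+2\delta$, which is smaller. So $x$ stays in the cone. As $\Phi$ is invertible at every time, $\log\|\Phi\|\ge(\mu-o(1))\Lambda$. By (4),
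$$(\mu+o(1))\Lambda=\int_0^t\lambda_{\max}(B(w))\ge t/V,$$
and $(*)$ follows. It remains to show that $w/\|w\|$ converges.

*Case 1: $y$ is a regular value of $z$.* By Sard's theorem, this covers almost every $y$. By (F2), $\phi/\|\phi\|\to\omega$. Since $E\ge0$ gives $\|p\|^2\le2\beta N$, we have $p(\omega)=0$. Exponential growth of $N$ forces $c(\omega)>0$. By regularity, the map $b\mapsto B(b)\omega$ is injective.

Let $w_\infty$ minimize $\|B(b)\omega\|$ subject to $\langle b,y\rangle=1$. Now put $b=w-w_\infty\perp y$. Then $\langle B(b)\omega,B(w_\infty)\omega\rangle=0$, so
$$\tfrac12\tfrac d{dt}\|b\|^2=-2\langle B(b)\phi,B(w)\phi\rangle\le-N\|b\|\big(\|b\|/C-o(1)\big).$$
Hence $w\to w_\infty$.

*Case 2: $y$ is arbitrary.* Put $x=\phi/\|\phi\|^2$ and $\tilde E(x)=E(x/\|x\|^2)$. Then $x\to0$ and $\dot x=\frac12\|x\|^4\nabla\tilde E(x)$. Eventually $\|x\|\tilde E(x)\ge1$.

Take a $C^2$ semialgebraic cutoff $\pi$ equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. Define
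$$F(x)=\pi\big(\|x\|\tilde E(x)\big)\,\tilde E(x)^{-K},$$
extended by zero at the origin and wherever the cutoff vanishes. Where $F\neq0$, we have $\tilde E^{-1}\le4\|x\|$. The derivatives of $\tilde E$ and $\|x\|$ up to order two are bounded near $0$ by a fixed power of $1/\|x\|$. So for a large integer $K$, the semialgebraic function $F$ is $C^2$ everywhere. Any finite smoothness can be arranged in the same way.

The tail of $x(t)$ is a reparameterized trajectory of $-\nabla F$. By (F3), each coordinate of $w/\|w\|$ eventually stays on one side of any given level. These bounded coordinates therefore converge. ∎

**Lemma 2.** *There are $\sigma\in(0,\frac12]$ and $C,M_0$, depending only on $(\mathcal A,y,\alpha)$, such that the following holds for small $\gamma$. If $\rho_{k-1}\ge M_0\epsilon$, $N_{k-1}\le\frac32V$ and $N_k\le\frac32V\rho_{k-1}$, then $f_{k-1}-f_k\ge\frac\tau2\|d_{k-1}\|^2$ and*
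$$q_k\le q_{k-1}-(1-\chi_k)\ell_k+Ce_k.\tag{7}$$

*Proof.* The Hessian of $f$ is $H-B(v)$, where $H=\frac12(Dz)^\top W\,Dz$ satisfies $0\preceq H\preceq2\beta^2NI$. Fix $H$ at $\theta_{k-1}$, so that $\tau H\preceq\frac12I$. By (5), the step has length $O(\gamma)$ and the Hessian along it is $H+O(\gamma)$. Thus
$$d_k=(I-\tau H)d_{k-1}+O(\gamma\|d_{k-1}\|),$$
$$f_{k-1}-f_k=\tau\langle d_{k-1},(I-\tfrac\tau2H)d_{k-1}\rangle+O(\gamma\tau\|d_{k-1}\|^2).$$
This proves the descent inequality. If $u_{k-1}=0$, the iteration is stationary and (7) is trivial, so assume $u_{k-1}>0$.

Drop the index $k$ and put $\Delta=\rho_k-\rho_{k-1}\ge0$. Since $(I-\tau H)^2\preceq I-\frac\tau2H$, the two displays also give
$$2\tau\|d\|^2\le2(1+C\gamma)(f_{k-1}-f_k)=(1+C\gamma)\,\epsilon\Delta(u+\Delta/2).\tag{8}$$
Set
$$D=\sqrt N\|d\|,\qquad a=D\cos\vartheta=\epsilon c(1-c)-\|p\|^2,\qquad\delta=(\epsilon/\rho)^\sigma u_{k-1}^{\sigma-1}\ge\gamma.$$
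We have $N_{k+1}/N=1+2\tau a/N+\tau^2\|d\|^2/N$. The last term is at most $C\epsilon\Delta/\rho$, by (5) and (8). Also $\Delta/\rho\le\ell_k$ and $\delta\Delta/\rho\le e_k$. So it suffices to prove
$$2\tau a/N\le(\chi+C\delta)\Delta/\rho.\tag{$**$}$$

This is clear if $a\le0$. Otherwise $0<c<1$, and both $a$ and $\|p\|^2$ are at most $\epsilon cu\le\beta\epsilon Nu$. If $\Delta\ge4\tau\beta\epsilon u$, then $2\tau a/N\le\Delta/2$, and $(**)$ holds again. We may therefore assume $a>0$ and $\Delta\le C\epsilon u$. In particular $u_{k-1}\le2u$.

Apply (F1) to $\frac14\|p\|^2$ on the unit sphere. Its gradient $B(p)\theta$ is nonzero wherever $p\ne0$, because $\langle\theta,B(p)\theta\rangle=\|p\|^2$. Compactness and homogeneity give a $\sigma$ such that
$$\|p\|^2\le C\sqrt N\,\|B(p)\theta\|\,(\|p\|/N)^{2\sigma}\qquad\text{for all }\theta\ne0.$$
At $\theta_k$, the last factor is at most $C(\epsilon u/\rho)^\sigma$. Moreover $B(p)\theta=d+\epsilon(1-c)B(y)\theta$ and $N\le\frac32Vc$, so
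$$\sqrt N\,\|B(p)\theta\|\le D+C\epsilon c(1-c)\le C(D+\|p\|^2).$$
For $M_0$ large, the term $\|p\|^2$ can be absorbed. This leaves $\|p\|^2\le C(\epsilon u/\rho)^\sigma D\le C\delta uD$. Consequently,
$$\epsilon cu=\frac{\epsilon c(1-c)^2+c\|p\|^2}{u}\le a+\frac{2\|p\|^2}{u}\le(1+C\delta)D.$$
Together with (8), this gives
$$\frac{2\tau a}N=\frac{2\tau\|d\|^2}{D}\cos\vartheta\le(1+C\delta)\frac\Delta c\cos\vartheta,$$
which implies $(**)$. ∎

**Lemma 3.** *Let $\mathcal M_y=\{\theta:z=y,\ N=V\}$. For almost every $y$, this compact set has a neighborhood on which $\|B(b)\omega\|\ge\|b\|/C$ for all $b$, and, with $\zeta=\|z(\omega)-y\|$,*
$$N(\omega)-V\le C\big(\|\omega-B(\nu')\omega\|^2+\zeta\big)\quad\text{for all }\nu'\in\mathbb R^m,\tag{9}$$
$$\operatorname{dist}(\omega,\mathcal M_y)^2\le C\big((N(\omega)-V)_++\zeta\big).\tag{10}$$

*Proof.* The value $V(\cdot)$ of (1) is a finite, convex, positively homogeneous and semialgebraic function of the data. So $\mathcal M=\{\theta:N=V(z)\}$ is closed and semialgebraic. Take a regular value $y$ of $z$ for which (F4) holds. Regularity and compactness give the first claim.

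Let $\nu$ be a subgradient of $V(\cdot)$ at $y$. Then $\langle\nu,y\rangle=V$, and $\langle\nu,z\rangle\le V(z)\le N$ for every $\theta$. So $Z=I-B(\nu)\succeq0$ and $\mathcal M_y\subset\ker Z\subset\mathcal M$. Put
$$G=\langle\omega,Z\omega\rangle=N(\omega)-V+O(\zeta).$$
The projection of $\omega$ on $\ker Z$ is within $C\sqrt G$ of $\omega$. Applying (F4) to it gives $\omega_*\in\mathcal M_y$ such that $x=\omega-\omega_*$ has $\|x\|\le C(\sqrt G+\zeta)$. This proves (10).

Let $R=\omega-B(\nu')\omega$ and $b=\nu'-\nu$. We may assume $\|R\|$ is below a small fixed constant, since (9) is trivial otherwise. From $B(b)\omega=Z\omega-R$, we see that $\|b\|\le C(\sqrt G+\|R\|)$ is small as well. Therefore
$$G=\langle x,Z\omega\rangle=\langle x,R\rangle+\tfrac12\langle b,z(\omega)-y\rangle+\tfrac12\langle x,B(b)x\rangle\le\tfrac12G+C(\|R\|^2+\zeta),$$
which proves (9). ∎

## Appendix B. Proof of Theorem 2

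For $k\ge2$, let $Y_\eta$ be the $k\times k$ matrix with diagonal $(\eta,-1,\dots,-1)$ and all other entries equal to $1$. Its top eigenvalue $\mu(\eta)$ is the larger root of $(t-\eta)(t-k+3)=k-1$.

**Proof of Theorem 2.** (a) For $k=2$ we have $\mu(0)=(\sqrt5-1)/2$, so Lemma 4 below applies with $\alpha=\sqrt2$. The limit has objective value larger than that of $(0,Y)$ by $(1-\lambda)Y_{11}>0$.

(b) Take $k=\sqrt n+1\ge4$, so that $\alpha=k-1$. The quadratic equation gives $k-2<\mu(0)\le\mu(1)<k-1$. With $\eta$ from Lemma 4, set
$$S_\star=Y_\eta\oplus0,\qquad x=(0_k,\mathbf 1_{n-k})/\sqrt{n-k}.$$
The flow preserves the two diagonal blocks, and they evolve independently. By Lemma 4, $(X_\infty)_{11}\to\eta$, whereas $(X_\star)_{11}=0$.

Now consider $\nu=(\lambda Y_1\oplus0)+xx^\top$. It satisfies $\nu\preceq I$, and $\ker(I-\nu)$ is spanned by $x$. It equals $\lambda\operatorname{sign}(S_\star)$ on the support of $S_\star$, and its other entries are smaller than $\lambda$ in absolute value. So $\nu$ certifies that $(X_\star,S_\star)$ is optimal. By complementary slackness, any optimal $X$ is a multiple of $xx^\top$, and any optimal $S$ is supported in the first block. The solution is therefore unique. ∎

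**Lemma 4.** *Let $\mu(0)<\alpha<\mu(0)+1$. For some $\eta>0$ and every $Y$ in a neighborhood of $Y_\eta$, the unweighted $k\times k$ flow from $(\gamma I,\gamma\mathbf 1,\gamma\mathbf 1)$ satisfies $X_\infty\to Y_{11}e_1e_1^\top$ as $\gamma\to0$.*

*Proof.* Choose $\eta\in(0,\frac14)$ such that $\mu=\mu(\eta)$ obeys $\mu+\eta<\alpha<\mu+1-\eta$. Then $b=1-\lambda(\mu+\eta)$ lies in $(0,1)$, and $b+2\lambda\eta<\lambda$. Fix $\delta\in(0,b/10)$ with $b+2\lambda\eta+2\delta<\lambda$. Put $L=\log(1/\gamma)$ and $t_1=2\lambda L$.

With $\psi(\xi)=2\gamma^2\sinh(2\alpha\xi)$, the flow is
$$\dot\Xi=Y-X-S,\qquad S_{ij}=\psi(\Xi_{ij}),\qquad\dot U=HU,\qquad H=\tfrac12(\dot\Xi+\dot\Xi^\top),\qquad\Xi(0)=0.$$
Let $\Xi^*_{ij}=\psi^{-1}(Y_{ij})$, so that $|\Xi^*_{ij}|=\lambda L+O(1)$. Since $\psi$ is increasing, every solution of $\dot\xi=Y_{ij}-\psi(\xi)$ satisfies
$$\tfrac d{dt}|\Xi_{ij}-\xi|+|\dot\Xi_{ij}-\dot\xi|\le2|X_{ij}|\quad\text{a.e.}\tag{11}$$

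*Step 1: a decoupled flow.* Define $\Xi^0,H^0,U^0$ by deleting $X$ from the equation for $\Xi$. Each $\Xi^0_{ij}$ moves monotonically towards $\Xi^*_{ij}$ at speed at most $|Y_{ij}|$. From $|\psi(\xi)|\le\gamma^2e^{2\alpha|\xi|}$, $\ddot\xi=-\psi'\dot\xi$ and $\psi'\ge2\alpha|\psi|$, we get
$$|\dot\Xi^0_{ij}-Y_{ij}|\le e^{2\alpha|Y_{ij}|t-2L},\qquad|\dot\Xi^0_{ij}|\le Ce^{2L-2\alpha|Y_{ij}|t}.\tag{12}$$
Thus $H^0$ equals $Y_\eta$ on $[0,\lambda L]$ and $\eta e_1e_1^\top$ on $[\lambda L,t_1]$, up to an error whose norm has integral $O(1+\|Y-Y_\eta\|L)$. For $Y$ near $Y_\eta$ and $t\le t_1$, it follows that
$$\|U^0(t)\|\le\gamma\exp\int_0^t\lambda_{\max}(H^0)\le\gamma^{b-\delta}.$$

The off-diagonal entries of $H^0$ are nonnegative, so $U^0$ is entrywise nonnegative. Fix a small $\delta'>0$ and shrink the neighborhood. Up to time $(1-\delta')\lambda L$, the matrix $H^0$ dominates $Y_\eta-\delta'\mathbf 1\mathbf 1^\top$ entrywise. The latter has a positive top eigenvector and top eigenvalue at least $\mu-k\delta'$. So $U^0_{11}\ge\gamma e^{(\mu-k\delta')t}/C$ on this interval. From then until $t_1$, we have $\dot U^0_{11}\ge(\eta-\delta')U^0_{11}$. For $\delta'$ small, this gives $U^0_{11}(t_1)\ge2\gamma^{b+\delta}$.

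*Step 2: comparison up to $t_1$.* While $\|U\|\le2\gamma^{b-\delta}$, inequality (11) bounds both $\|\Xi-\Xi^0\|$ and $\int\|H-H^0\|$ by $CL\gamma^{2b-2\delta}$. Grönwall's inequality then gives
$$\|U-U^0\|\le\gamma e^{\int\lambda_{\max}(H^0)}\big(e^{\int\|H-H^0\|}-1\big)\le CL\gamma^{3b-3\delta}.$$
So the bound on $\|U\|$ persists up to $t_1$. At that time, using (12),
$$U_{11}\ge\gamma^{b+\delta},\qquad0<\Xi_{11}\le(2\lambda\eta+\delta)L,\qquad|\Xi_{ij}-\Xi^*_{ij}|\le\gamma^b\ \text{ for }(i,j)\ne(1,1).$$

*Step 3: the rows $i\ge2$ stay small.* Let $\Psi_{ij}=\int_{\Xi^*_{ij}}^{\Xi_{ij}}(\psi(\xi)-Y_{ij})\,d\xi\ge0$. Then $\dot\Psi_{ij}\le-X_{ij}\dot\Xi_{ij}$. Since $\dot X_{ii}=\sum_jX_{ij}(\dot\Xi_{ij}+\dot\Xi_{ji})$, the quantity
$$X_{ii}+\sum_j(\Psi_{ij}+\Psi_{ji})$$
is nonincreasing. Near $\Xi^*_{ij}$, the derivative $\psi'$ lies between positive constants independent of $\gamma$. Hence, for all $t\ge t_1$, the rows $i\ge2$ of $U$ have norm $O(\gamma^{b-\delta})$, and $S_{ij}=Y_{ij}+o(1)$ for $(i,j)\ne(1,1)$.

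*Step 4: the first row fits $Y_{11}$.* At $t_1$ we have $\dot\Xi_{11}=Y_{11}-o(1)$. Let $t_2$ be the first later time with $\dot\Xi_{11}=1/L$. On $[t_1,t_2]$ we have $0<\Xi_{11}\le\Xi^*_{11}$ and $X_{11}\le Y_{11}$. So $t_2=O(L^2)$.

Put $\varrho=\sqrt{X_{11}}$ and $\omega=e^{\Xi_{11}(t_1)-\Xi_{11}}$, which decreases from $1$ on this interval. Multiply (11), with the constant solution $\xi=\Xi^*_{ij}$, by $\omega$ and integrate by parts. For $j\ge2$ this gives
$$\int_{t_1}^t\omega|H_{1j}|\le\gamma^b+C\gamma^{b-\delta}\int_{t_1}^t\omega\varrho.$$
The first row satisfies $\frac d{dt}(\omega U_{1\cdot})=\omega\sum_{j\ge2}H_{1j}U_{j\cdot}$. Therefore
$$|\omega\varrho-\varrho(t_1)|\le C\gamma^{2b-\delta}+C\gamma^{2b-2\delta}\int_{t_1}^t\omega\varrho.$$
Since $\varrho(t_1)\ge\gamma^{b+\delta}$ and $t_2=O(L^2)$, we get $\omega\varrho=(1+o(1))\varrho(t_1)$ on $[t_1,t_2]$. As $\varrho\le1$,
$$\Xi_{11}(t_2)\le(b+2\lambda\eta+2\delta)L+o(1).$$
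The coefficient of $L$ is below $\lambda$. So $S_{11}(t_2)=o(1)$, and hence $X_{11}(t_2)=Y_{11}-o(1)$.

At time $t_2$, the parameters are bounded, $X=Y_{11}e_1e_1^\top+o(1)$, and $f_1=o(1)$. The polynomial $f_1$ does not depend on $\gamma$. By its Łojasiewicz inequality (F1), the rest of the trajectory has length $o(1)$. ∎
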